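# Normal Approximation and Single-Fit Resampling of Regression M-Estimators in Nearly Linear Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model selection by data depth relies on the joint sampling distribution of all $p$ fitted coefficients. The classical normal approximation to this distribution fails once $p$ reaches $n^{2/3}$, even for least squares. We show that correcting one scalar extends it to every $p=o(n)$. For smooth convex losses and predictors that may be non-Gaussian and mutually dependent, the whole standardized estimator lies within Euclidean distance $O(\sqrt{p/n})$ of a spherical Gaussian vector. This rate is optimal. With an extra factor $\log n$, the same bound holds uniformly over convex sets. For linear models with smooth errors it also holds in total variation, with an elliptical approximating law. The scalar can be computed from the full model fit, which gives a resampling scheme without refitting that calibrates depth regions whenever $p\log^2 n=o(n)$.

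## 1. Introduction

Suppose that responses follow the regression model

$$
y_i=w_i^T\alpha_0+x_i^T\beta_0+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}
$$

where $w_i$ holds an intercept and a few fixed covariates, and $x_i\in\mathbb R^p$ holds the candidate predictors. Majumdar and Chatterjee (2017, 2022) proposed choosing among these predictors after one fit of the full model. Their $e$-value for a candidate model is the mean depth of its plug-in estimate relative to the sampling distribution of the full estimate $\hat\beta$. They approximate that distribution by a rescaled bootstrap (Chatterjee and Bose, 2005). Their theory assumes an elliptical limit with $p$ fixed, and they name growing dimension as the next problem. Since depth involves all coordinates together, the underlying question is how large $p$ can be before the *entire vector* $\hat\beta$ stops being nearly elliptical.

Two lines of work bear on this question. The first begins with Huber (1973) and keeps the classical asymptotic variance. Portnoy (1985) obtained a normal approximation for robust regression when $(p\log n)^{3/2}/n\to0$, and Mammen (1989) treated contrasts and the bootstrap at comparable rates. With that variance the exponent $2/3$ cannot be improved (Section 5).

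The second line takes $p$ proportional to $n$. It describes the norm of the error (El Karoui et al., 2013; Donoho and Montanari, 2016), individual coordinates (Lei et al., 2018; Bellec et al., 2022), or averages over coordinates (Han and Shen, 2023). Standard bootstraps are inconsistent there (El Karoui and Purdom, 2018). For Gaussian predictors, rotational invariance also describes the joint law. For general non-Gaussian predictors, we know of no normal approximation to the joint law beyond $n^{2/3}$, even for least squares.

More is known for sums of independent vectors. Fang and Koike (2020), Ling (2026) and Zhilova (2026) give bounds over convex sets. The rate $\sqrt{p/n}$ is available for independent coordinates (Zhilova, 2026), and in Wasserstein distance under a Poincaré inequality (Courtade et al., 2019). These results cannot be transferred to $\hat\beta$ by linearization at that rate, because the standardized remainder has length of order $p/\sqrt n$.

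**Our method.** Let $\Sigma$ be the covariance of the predictors. We prove that

$$
\sqrt n\,\Sigma^{1/2}(\hat\beta-\beta_0)=\tau_nG+O_P\big(\sqrt{p/n}\big),\qquad G\sim N(0,I_p),\tag{1.2}
$$

where the remainder is measured in Euclidean norm and $\tau_n$ is an estimable scalar. The leading term has length of order $\sqrt p$, so the relative error is of order $n^{-1/2}$ even when $p$ is a small multiple of $n$.

We do not linearize the estimator. Integrating its estimating equation by parts in the design gives an identity that involves the inverse Hessian. This device is familiar for Gaussian designs (Bellec and Zhang, 2021; Bellec et al., 2022). It is insufficient here, since the inverse Hessian fluctuates by $p/\sqrt n$ in Frobenius norm. We therefore integrate by parts again, with the test function multiplied by the Hessian. The inverse cancels, and the first identity evaluates all the new terms. What remains is Stein's identity for a spherical Gaussian law.

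**Structure of paper.** Section 2 sets out the assumptions and Section 3 describes the resampling scheme. Section 4 states the main results, Section 5 shows their sharpness, and Section 6 discusses limitations. The appendix contains all proofs.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\|\cdot\|_{op}$ for the operator norm. Entrywise multiplication is $\circ$. The vectors $G,G'$ are standard Gaussian and, except in couplings, independent of everything else. Total variation distance is $d_{TV}$, and

$$
d_c(U,V)=\sup_{A\text{ closed convex}}|P(U\in A)-P(V\in A)|.
$$

Throughout, $\delta=\sqrt{p/n}$. Positive constants $c,c_0,C$ depend only on the constant $K\ge1$ below.

## 2. Preliminaries

### 2.1 Method of estimation

Given convex energy functions $\Psi_i$, the full model estimate is

$$
(\hat\alpha,\hat\beta)=\arg\min_{\alpha\in\mathbb R^d,\ \beta\in\mathbb R^p}\ \sum_{i=1}^n\Psi_i(w_i^T\alpha+x_i^T\beta).
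$$

We allow $d=0$. Put $\ell_i(t)=\Psi_i(w_i^T\alpha_0+x_i^T\beta_0+t)$. We take the $w_i$ and $\ell_i$ to be nonrandom, by conditioning if necessary, and assume the following.

**(A1)** $x_i=\Gamma w_i+\Sigma^{1/2}z_i$ for a matrix $\Gamma$ and a positive definite $\Sigma$. The $z_i$ have mean zero and identity covariance, and $z_i=T_i(\xi_i)$ for $K$-Lipschitz maps $T_i$ and independent standard Gaussian vectors $\xi_i$ of any finite dimension.

**(A2)** Each $\ell_i$ is convex and $C^5$, with $|\ell_i^{(j)}|\le K$ for $2\le j\le5$.

**(A3)** We have $d\le K$, $\|w_i\|\le K$, $\sum_i\ell_i'(0)w_i=0$, and

$$
\frac1n\sum_i\ell_i'(0)^4\le K,\quad
\frac1n\sum_i\ell_i'(0)^2\ge\frac1K,\quad
\frac1n\sum_i\ell_i''(0)\ge\frac1K,\quad
\frac1n\sum_i\ell_i''(0)w_iw_i^T\succeq\frac{I_d}K.
$$

Condition (A1) requires neither symmetry nor independent coordinates, and puts no restriction on the eigenvalues of $\Sigma$. It covers uniformly log-concave $z_i$ (Caffarelli, 2000) and nonlinear Lipschitz features of Gaussian inputs. The equality in (A3) is a normalization: take $\alpha_0$ to be the fit of $\alpha$ with $\beta$ held at $\beta_0$.

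**Example 2.1 (Linear models).** In (1.1), let $\Psi_i(u)=\rho(y_i-u)$, so that $\ell_i(t)=\rho(\epsilon_i-t)$. The vector $\beta_0$ is arbitrary. Squared error, $\log\cosh r$ and $\sqrt{1+r^2}$ all satisfy (A2). The errors must be independent of the $z_i$. Subject to (A3), they may be skewed, heavy-tailed or mutually dependent, as in a model with random effects.

**Example 2.2 (Logistic regression).** Suppose that the responses are independent of the $z_i$, so that $w_i$ contains the relevant covariates. Take $\beta_0=0$ and $\Psi_i(u)=\log(1+e^u)-y_iu$. Our results then describe the joint law of the $p$ superfluous coefficients.

### 2.2 Models and depth functions

A candidate model $\mathcal M$ fixes some coordinates of $\beta$ at known constants. Its plug-in estimate $\hat\beta_{\mathcal M}$ substitutes those constants into $\hat\beta$. We consider depth functions $D(\cdot,\mathbb G)$ whose upper level sets are closed and convex, such as halfspace, projection and Mahalanobis depth. The $e$-value of $\mathcal M$ is $\mathbb E D(\hat\beta_{\mathcal M},\mathbb G)$ when $\mathbb G$ is the law of $\hat\beta$.

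## 3. Resampling from a single fit

Let $\psi_i$ and $\kappa_i$ be the first and second derivatives of $\Psi_i$ at its fitted argument. With $\bar x_i=(w_i^T,x_i^T)^T$, define

$$
h_i=\bar x_i^T\Big(\sum_j\kappa_j\bar x_j\bar x_j^T\Big)^{-1}\bar x_i,
\qquad
\hat\tau_n^2=\frac{n^{-1}\sum_i\psi_i^2}{\big\{n^{-1}\sum_i\kappa_i(1-\kappa_ih_i)\big\}^2}.\tag{3.1}
$$

This adjustment is known for inference on coordinates under Gaussian designs (Bellec et al., 2022; Bellec, 2025). We show that it calibrates the whole vector under (A1).

Let $X$ and $W$ have rows $x_i^T$ and $w_i^T$, and let $\tilde X$ be the residual from regressing $X$ on $W$. Fix a nonzero seminorm $N$ to measure outlyingness.

**Algorithm 1.**

1. Fit the full model and compute $\hat\tau_n$.
2. For independent weight vectors $\zeta_r\sim N(0,I_n)$, set
$$
\hat\beta_r=\hat\beta+\hat\tau_n\sqrt{1-(p+d)/n}\;(\tilde X^T\tilde X)^{-1}\tilde X^T\zeta_r.
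$$
3. For a level $a_0\in(0,1)$, let $\hat q$ be the conditional $(1-a_0)$-quantile of $N(\hat\beta_r-\hat\beta)$. Put $\hat{\mathcal C}=\{\beta:N(\hat\beta-\beta)\le\hat q\}$.
4. Select predictor $j$ if $\hat{\mathcal C}$ contains no point with $\beta_j=0$.

The set $\hat{\mathcal C}$ is a central region for the depth $\{1+N(\hat\beta-\cdot)\}^{-1}$. The algorithm needs no knowledge of $\Sigma$ or of the error distribution.

## 4. Theoretical results

Write $F=\sqrt n\,\Sigma^{1/2}(\hat\beta-\beta_0)$. When there is no unique minimizer, we regard $F$ as a point at infinity. When (3.1) is undefined or zero, we set $\hat\tau_n=1$. Let $\tau_n$ be the lower median of $\hat\tau_n$.

### 4.1 The sampling distribution

**Theorem 4.1.** *Assume (A1)–(A3) and $1\le p\le c_0n$. The estimate exists and is unique with probability at least $1-Ce^{-cn}$, and $c\le\tau_n\le C$. Moreover:*

1. *There is a coupling of $F$ and $G$ with $\mathbb E\min\{\|F-\tau_nG\|,n\}\le C\delta$.*
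2. *For every $0<\sigma\le1/2$,*
$$
d_{TV}(F+\sigma G',\ \tau_nG+\sigma G')\le C\delta\log(1/\sigma).
$$
3. *We have $P\big(|\hat\tau_n-\tau_n|>C\sqrt{\log n/n}\big)\le C/n$, and*
$$
d_c(F/\tau_n,G)+d_c(F/\hat\tau_n,G)\le C\delta\log n.
$$

With random errors, $\tau_n$ depends on $\epsilon$, and mixing over $\epsilon$ gives an elliptical law. The ellipticity assumed by Majumdar and Chatterjee then holds over all Borel sets.

**Corollary 4.2.** *In Example 2.1, assume (A1), (A2) and $p\le c_0n$. Let $\epsilon=\epsilon'+\epsilon''$, where $\epsilon'$, $\epsilon''$ and $X$ are independent. Suppose that the coordinates of $\epsilon''$ are independent, with densities of total variation at most $K$. Then*

$$
d_{TV}\big(F,\tau_n(\epsilon)G\big)\le C\delta\log n+P\{\text{(A3) fails}\}.
$$

### 4.2 Consistency of resampling

Let $P^*$ denote probability conditional on the data.

**Theorem 4.3.** *Under the conditions of Theorem 4.1, every closed convex set $A$ satisfies*

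$$
\mathbb E\left|P^*(\hat\beta_r-\hat\beta\in A)-P(\hat\beta-\beta_0\in A)\right|\le C\delta\log n.
$$

**Corollary 4.4.** *Under the same conditions, let $\tilde\beta\sim N(\beta_0,\tau_n^2\Sigma^{-1}/n)$.*

1. *The distribution functions of $D(\hat\beta_{\mathcal M},\mathbb G)$ and $D(\tilde\beta_{\mathcal M},\mathbb G)$ differ by at most $C\delta\log n$. This holds uniformly over models, reference laws $\mathbb G$, and depths as in Section 2.2.*
2. *For every nonzero seminorm $N$,*
$$
\big|P(\beta_0\in\hat{\mathcal C})-(1-a_0)\big|\le C(\delta\log n)^{1/2}.
$$

Thus, if $p\log^2n=o(n)$, the depth region has asymptotically exact coverage. The probability that Algorithm 1 selects any null predictor is then at most $a_0+o(1)$.

## 5. Sharpness

Least squares already shows that neither the range of dimensions nor the rate in (1.2) can be improved, and that the variance must be corrected.

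**Proposition 5.1.** *Consider least squares with $d=0$.*

1. *Let the predictors be standard Gaussian, $\epsilon_i\in\{-1,1\}$, and $p\to\infty$. If $p/n\to r\in(0,1)$, then $\inf_{\tau>0}d_c(F,\tau G)$ stays bounded away from zero. If $p/n\to0$, the classical approximation $N(0,I_p)$ is valid over centered balls if and only if $p=o(n^{2/3})$.*
2. *Let $\epsilon_i=1$, and let $X$ have independent standardized entries distributed as a fixed Lipschitz function of a Gaussian variable, with third moment $\mu_3\ne0$. For large $n$ and small $p/n$, every coupling of $F$ with a vector $S$ symmetric about zero satisfies*
$$
\mathbb E\min\{\|F-S\|,n\}\ge c|\mu_3|\sqrt{p/n}.
$$

## 6. Conclusion

For the estimators studied here, the breakdown of classical theory at $p\asymp n^{2/3}$ is caused by one scalar. Once that scalar is corrected, the joint law stays Gaussian for all $p=o(n)$, and one model fit is enough to resample from it.

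Several questions remain open. We do not know whether the factor $\log n$ for convex sets is necessary. Our conditions exclude discrete candidate predictors and nonsmooth losses. For generalized linear models, we treat only the superfluous coefficients, with a bounded number of relevant covariates. Finally, our results concern sampling distributions and their calibration. They neither use nor assert an ordering of $e$-values among nested models.

## Appendix A. Proofs of theoretical results

A linear change of parameters reduces everything to $x_i=z_i$, $\alpha_0=0$, $\beta_0=0$ and $\Psi_i=\ell_i$. It leaves (3.1) unchanged. We decrease $c_0$ whenever necessary, which also forces $n$ to be large. For a random scalar, vector or matrix, $U=O(s)$ means $\|U\|_{L^q}\le C_qs$ for every fixed $q$.

### A.1 Integration by parts

We use three standard facts about a standard Gaussian vector $\xi$. Here $DU$ is the Jacobian of $U$.

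* **Poincaré inequality** (Pisier, 1986). For Euclidean-valued $U$ and $q\ge2$, $\|U(\xi)-\mathbb EU(\xi)\|_{L^q}\le C\sqrt q\,\|DU\|_{L^q}$. By (A1), this also applies to $C^1$ functions of any collection of rows of $X$.
* **Meyer's inequality** (Nualart, 2006, Section 1.5). For a vector field $U$ and $q\ge2$, the variable $\xi\cdot U-\operatorname{div}U$ is centered. Its $L^q$ norm is at most $C_q(\|U\|_{L^q}+\|DU\|_{L^q})$, in every dimension.
* **Ball's inequality** (Ball, 1993). The $r$-neighborhood of the boundary of a convex set in $\mathbb R^p$ has Gaussian measure at most $Cp^{1/4}r$.

For an $L$-Lipschitz function $h$, define the usual Stein solution

$$
\Phi_h(\xi)=\int_0^1\big\{\mathbb Eh(u\xi+\sqrt{1-u^2}\,G)-\mathbb Eh(G)\big\}\frac{du}u.
$$

It is $C^2$ and satisfies

$$
\xi\cdot\nabla\Phi_h-\Delta\Phi_h=h-\mathbb Eh(G),\qquad \|\nabla\Phi_h\|\le L,\qquad\|\nabla^2\Phi_h\|\le L.\tag{A.1}
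$$

The last bound follows from $\nabla^2\Phi_h=\int_0^1u(1-u^2)^{-1/2}\,\mathbb E[G\,\nabla h^T]\,du$ and Bessel's inequality (Chatterjee and Meckes, 2008).

The matrix $A$ in the next lemma is the Stein kernel of Chatterjee (2009). The moment bound is a non-Gaussian counterpart of the second-order Stein formula of Bellec and Zhang (2021).

**Lemma A.1.** *Let $x=T(\xi)$ be one of the $z_i$. There is a matrix $A=A(\xi)$ with $\|A\|_{op}\le K^2$ such that the following holds. For every $C^1$ field $g$ on $\mathbb R^p$ whose derivative has polynomial growth, $x\cdot g(x)-\langle A,Dg(x)\rangle$ is centered, and*

$$
\|x\cdot g-\langle A,Dg\rangle\|_{L^q}\le C_q(\|g\|_{L^q}+\|Dg\|_{L^q}).\tag{A.2}
$$

*Furthermore, $\mathbb EA=I$ and $\langle A-I,B\rangle=O(\|B\|)$ for every fixed matrix $B$.*

*Proof.* Let $\Phi$ have coordinates $\Phi_{T_a}$, and set $A=D\Phi\,DT^T$. Applying (A.1) to $v\cdot T$ gives $\|D\Phi\|_{op}\le K$ and $\|\sum_av_a\nabla^2\Phi_a\|\le K\|v\|$ for all $v$. For $U=D\Phi^Tg(T)$ we therefore have

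$$
\xi\cdot U-\operatorname{div}U=x\cdot g-\langle A,Dg\rangle,\qquad
\|U\|\le K\|g\|,\qquad\|DU\|\le K\|g\|+K^2\|Dg\|.
$$

Meyer's inequality proves the first assertion. Now take $g(x)=Bx$. Centering gives $\mathbb EA=I$. Two applications of the Poincaré inequality give $Bx=O(\|B\|)$ and $x^TBx-\operatorname{tr}B=O(\|B\|)$, and (A.2) finishes the proof. ∎

Write $A_k$ for the matrix attached to row $k$. It depends only on $\xi_k$, and we never differentiate it.

### A.2 Localization and derivatives

Let $\bar X=(W,X)$, $\psi^0=(\ell_k'(0))_k$ and $b_k=1+|\psi_k^0|$, so that $\sum_kb_k^4\le Cn$. Let $\bar H(\vartheta)$ be the Hessian of $n^{-1}\sum_k\ell_k(\bar x_k^T\vartheta)$. By (A3), $\mathbb E\bar H(0)\succeq I/K$.

The rows are sub-Gaussian, so we may apply Bernstein's inequality on a net of the sphere, together with a union bound over sets of rows. For any fixed small $\eta>0$ and sufficiently small $c_0$, this gives the following with probability at least $1-Ce^{-cn}$:

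$$
\|\bar X\|_{op}\le C_1\sqrt n,\quad
\max_{|J|\le\eta n}\|\bar X_J\|_{op}^2\le C_1n\eta\log(e/\eta),\quad
\bar H(0)\succeq\frac I{2K},\quad
\|X^T\psi^0\|\le\eta^3n.
$$

Here $\bar X_J$ keeps the rows in $J$, and $C_1$ does not depend on $\eta$. Call this set of designs $\mathcal G_0$.

Put $r=\eta^{3/2}/C_1$. On $\mathcal G_0$, if $\|\vartheta\|\le r$, at most $\eta n$ coordinates of $\bar X\vartheta$ exceed $\eta$ in absolute value. Hence $\|\bar H(\vartheta)-\bar H(0)\|_{op}\le C\eta\log(e/\eta)$. Fix $\eta$ so that this is at most $1/(4K)$ and $16K\eta^3<r$.

Let $\mathcal G\supset\mathcal G_0$ be the open set on which

$$
\|\bar X\|_{op}<2C_1\sqrt n,\qquad \|X^T\psi^0\|<2\eta^3n,\qquad \bar H(\vartheta)\succ I/(8K)\ \text{ for all }\|\vartheta\|\le r.
$$

On $\mathcal G$, convexity gives a unique minimizer $\bar\theta=(\alpha,\theta)$, with

$$
\|\bar\theta\|\le8K\|X^T\psi^0\|/n<r.\tag{A.3}
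$$

It is $C^4$ in $X$ by the implicit function theorem, and $F=\sqrt n\,\theta$.

The quantities defining $\mathcal G$ have Lipschitz constants bounded by a power of $n$ there. We can therefore choose a smooth $\chi:\mathbb R^{n\times p}\to[0,1]$, equal to one on $\mathcal G_0$ and supported in $\mathcal G$, with $\|\nabla\chi\|\le n^C$. **We extend every function of the fit from $\mathcal G$ by multiplying it by $\chi$.** These extensions and their first derivatives are bounded by powers of $n$, and are unchanged on $\mathcal G_0$. The complement of $\mathcal G_0$ thus contributes $O(n^{-10})$ to the $L^q$ norms below, both for fixed $q$ and for $q=\log n$. We omit these contributions.

Let $\Pi$ extract the last $p$ coordinates of $\mathbb R^{d+p}$. Define

$$
t=\bar X\bar\theta,\quad \bar H=\bar H(\bar\theta),\quad\bar R=\bar H^{-1},\quad
H=\Pi\bar H\Pi^T,\quad R=\Pi\bar R\Pi^T,\quad v_k=\Pi\bar R\bar x_k.
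$$

Then $\psi_k=\ell_k'(t_k)$, $\kappa_k=\ell_k''(t_k)$ and $h_k=\bar x_k^T\bar R\bar x_k/n$. Put $\kappa_k'=\ell_k'''(t_k)$.

On $\mathcal G$, the operator norms of $\bar H$ and $\bar R$ are bounded, and $\|\psi\|\le C\sqrt n$. Differentiating $\bar X^T\psi=0$ in a direction $\dot X$ gives

$$
\dot{\bar\theta}=-n^{-1}\bar R\big(\Pi^T\dot X^T\psi+\bar X^T\operatorname{diag}(\kappa)\dot X\theta\big),
\qquad \dot t=\dot X\theta+\bar X\dot{\bar\theta}.
$$

Also $\|\dot{\bar H}\|\le C\|\dot X\|/\sqrt n+C\|\dot t\|$, and $h$ is the diagonal of $\bar X\bar R\bar X^T/n$. Consequently,

$$
\sqrt n\|\dot{\bar\theta}\|+\|\dot t\|+\|\dot{\bar H}\|+\|\dot{\bar R}\|+\|\dot h\|\le C\|\dot X\|.\tag{A.4}
$$

Write $D_k$ and $\nabla_k$ for derivatives in $x_k$. In particular,

$$
D_k\bar\theta=-n^{-1}\bar R(\psi_k\Pi^T+\kappa_k\bar x_k\theta^T),\qquad
\nabla_kt_k=(1-\kappa_kh_k)\theta-\psi_kv_k/n.\tag{A.5}
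$$

We have $\bar x_k=O(\sqrt p)$, and (A.3) gives $\bar\theta=O(\delta)$ and $F,t=O(\sqrt p)$. The full gradient of $t_k$ has norm at most $\|\theta\|+C\|\bar x_k\|/\sqrt n=O(\delta)$. Hence $t_k-\mathbb Et_k=O(\delta)$. By Lemma A.1 and (A.5),

$$
|\mathbb Et_k|\le C\delta+|\mathbb E\langle A_k,D_k\theta\rangle|
\le C\delta+C\delta^2(b_k+\mathbb E|t_k|).
$$

For small $c_0$ the term in $\mathbb E|t_k|$ can be absorbed. We conclude that

$$
t_k=O(b_k\delta),\qquad\psi_k=O(b_k),\qquad D_kF=O(b_k\delta),\qquad D_kt=O(b_k\delta).\tag{A.6}
$$

### A.3 Two concentration lemmas

Put $\gamma=\mathbb E\operatorname{tr}R/n$ and $s_k=(1+\gamma\kappa_k)^{-1}$. The first lemma quantifies a leverage approximation familiar from El Karoui et al. (2013).

**Lemma A.2.** *We have $D_kv_k=(1-\kappa_kh_k)R-N_k$, where the nuclear norm of $N_k$ is $O(b_k\sqrt p\,\delta)$. Moreover,*

$$
x_k\cdot v_k/n=\gamma s_k+O(b_k\sqrt p/n),\qquad
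1-\kappa_kh_k=s_k+O(b_k\sqrt p/n).
$$

*Proof.* Differentiating $\Pi\bar H^{-1}\bar x_k$ gives the stated formula with

$$
N_k=\frac{\kappa_k}nv_kv_k^T+\frac1n\Pi\bar R\bar X^T\operatorname{diag}(\kappa'\circ\bar X\bar R\bar x_k)\,D_kt.
$$

Its nuclear norm is at most $C\|\bar x_k\|^2/n+C\|\bar x_k\|\|D_kt\|$, and (A.6) gives the first claim.

Apply (A.2) to $v_k$, conditionally on the other rows:

$$
x_k\cdot v_k=(1-\kappa_kh_k)\langle A_k,R\rangle+O(b_k\sqrt p).
$$

Let $R_k$ be the average of $R$ over $\xi_k$. Since $\|D_k\bar H\|\le C\sqrt p\|\bar x_k\|/n+C\|D_kt\|$, the Poincaré inequality gives $R-R_k=O(b_k)$. Lemma A.1 gives $\langle A_k-I,R_k\rangle=O(\sqrt p)$, and (A.4) gives $\operatorname{tr}R=n\gamma+O(\sqrt p)$. As $\|A_k-I\|\le C\sqrt p$, it follows that

$$
\langle A_k,R\rangle=n\gamma+O(b_k\sqrt p).
$$

Finally, $x_k\cdot v_k=nh_k+O(\sqrt p)$ because $w_k$ is bounded. Thus $h_k=\gamma(1-\kappa_kh_k)+O(b_k\sqrt p/n)$. Solving for $h_k$ proves the lemma. ∎

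Call a random vector or matrix *small* if its $L^2$ norm is at most $C\delta(1+\|\mathbb EF\|)$. We show later that $\|\mathbb EF\|\le C\delta$.

**Lemma A.3.** *Let $\omega_k=g_k(t_k)$, where the $g_k$ are nonrandom $C^1$ functions with $|g_k(u)|+|g_k'(u)|\le C(b_k+|u|)^2$. Put*

$$
\bar\omega=\mathbb E\,n^{-1}\sum_k\omega_k,\qquad Q=n^{-1}\sum_k\omega_kA_k-\bar\omega I.
$$

*Then $Q$ and $QF$ are small.*

*Proof.* By (A.6), $\sum_kg_k'(t_k)^2=O(n)$. The Poincaré inequality and (A.4) give

$$
n^{-1}\sum_k\omega_k-\bar\omega=O(n^{-1/2}),\qquad
\omega_k-\mathbb E\omega_k=O(b_k^2\delta).\tag{A.7}
$$

The first quantity, multiplied by $I$ or by $F$, is $O(\delta)$. It remains to treat $S/n$ and $SF/n$, where $S=\sum_k\omega_kB_k$ and $B_k=A_k-I$.

*Variances.* Consider any sum $U=\sum_kU_k(X,A_k)$ that is $C^1$ in $X$. Let $D$ differentiate in $X$ with all the $A_k$ held fixed. The difference $U-U_j$ depends on $\xi_j$ only through $x_j$. The Efron–Stein inequality, followed by the Poincaré inequality for $U-U_j$ in row $j$, therefore gives

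$$
\mathbb E\|U-\mathbb EU\|^2\le C\,\mathbb E\Big[\|DU\|^2+\sum_j\big(\|U_j\|^2+\|D_jU_j\|^2\big)\Big].
$$

For both $U=S$ and $U=SF$, the terms $U_j$ and $D_jU_j$ are $O(b_j^2\sqrt p)$. By (A.4),

$$
\|DS\|^2\le C\sum_kg_k'(t_k)^2\|B_k\|^2=O(np),\qquad
\|D(SF)\|^2\le C\|F\|^2\sum_kg_k'(t_k)^2+C\|S\|^2.
$$

Hence $S$ has total variance at most $Cnp$. The same holds for $SF$ once we know that $\mathbb E\|S\|^2\le Cnp$.

*Means.* By Lemma A.1 and (A.7),

$$
\|\mathbb E\,\omega_kB_k\|=\sup_{\|B\|=1}\operatorname{Cov}(\omega_k,\langle B_k,B\rangle)\le Cb_k^2\delta.
$$

So $\|\mathbb ES\|\le Cn\delta$, which gives $\mathbb E\|S\|^2\le Cnp$.

For the mean of $SF$, fix a unit vector $v$. The vector $B_k^Tv$ is bounded, centered and determined by $\xi_k$. By (A.6), $\mathbb E[F\mid\xi_k]-\mathbb EF=O(b_k\delta)$. By (A.4) and the Poincaré inequality in the other rows, $v^TB_k(F-\mathbb E[F\mid\xi_k])=O(1)$. Therefore

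$$
|\mathbb E\,v^TB_kF|\le Cb_k\delta,\qquad
\|v^TB_kF\|_{L^2}\le C(b_k+\|\mathbb EF\|).
$$

Splitting $\omega_k$ into its mean and its centered part, and using (A.7), we get

$$
|\mathbb E\,\omega_kv^TB_kF|\le Cb_k^3\delta(1+\|\mathbb EF\|).
$$

Averaging over $k$ completes the proof. ∎

### A.4 Stein's identity for the estimator

Let $f$ range over $C^1$ vector fields on $\mathbb R^p$ with bounded derivative, always evaluated at $F$. We write $\simeq$ between two linear functionals of $f$ if they differ by

$$
\mathbb E\big[E_1\cdot f+\langle E_2,Df\rangle\big],
$$

where $E_1,E_2$ are small and do not depend on $f$. Put

$$
m=\mathbb E\,n^{-1}\sum_k\psi_k^2,\qquad a=\mathbb E\,n^{-1}\sum_k\kappa_ks_k.
$$

By (A2), (A3) and $t=O(\sqrt p)$, both lie in $[c,C]$.

**Lemma A.4.** *There is a number $\lambda$ with $|\lambda|\le C$ such that $\mathbb E\operatorname{div}f\simeq\lambda\,\mathbb E[F\cdot f]$.*

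*Proof.* **Step 1: a general formula.** Call $\varphi\in\mathbb R^n$ *regular* if $\varphi_k=g_k(t_k)$ for nonrandom $C^2$ functions with

$$
|g_k(u)|+|g_k'(u)|+|g_k''(u)|\le C(b_k+|u|).
$$

The vector $\psi$ is regular. Let $B$ be $I$ or $H$. Apply the centering in Lemma A.1 to $\varphi_kBf$ in row $k$, sum over $k$, and use (A.5). This gives

$$
\mathbb E[n^{-1/2}BX^T\varphi\cdot f]
=\mathbb E[(Bd_\varphi+u)\cdot f]-\mathbb E\langle BM_\varphi\bar R\Pi^T,Df\rangle,\tag{A.8}
$$

where

$$
\begin{aligned}
d_\varphi&=n^{-1}\sum_kg_k'(t_k)(1-\kappa_kh_k)A_kF-n^{-3/2}\sum_kg_k'(t_k)\psi_kA_kv_k,\\
M_\varphi&=n^{-1}\sum_k\varphi_kA_k(\psi_k\Pi+\kappa_k\theta\bar x_k^T),\\
u_l&=n^{-1/2}\sum_{k,i,j}\varphi_k(A_k)_{ij}\,\partial B_{il}/\partial x_{kj}.
\end{aligned}
$$

The second sum in $d_\varphi$ is $O(\delta)$. By Lemma A.2, replacing $1-\kappa_kh_k$ by $s_k$ in the first sum costs $O(\delta^2)$. The part of $M_\varphi$ containing $\theta$ has norm at most $C\|\varphi\|\|\theta\|\|\bar X\|_{op}/n=O(\delta)$. Lemma A.3 now shows that

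$$
d_\varphi-a_\varphi F\quad\text{and}\quad M_\varphi-m_\varphi\Pi\quad\text{are small},\tag{A.9}
$$

where $a_\varphi=\mathbb E\,n^{-1}\sum_kg_k'(t_k)s_k$ and $m_\varphi=\mathbb E\,n^{-1}\sum_k\varphi_k\psi_k$ are bounded constants.

**Step 2: the choice $B=I$.** Here $u=0$, so

$$
\mathbb E[n^{-1/2}X^T\varphi\cdot f]\simeq a_\varphi\mathbb E[F\cdot f]-m_\varphi\mathbb E\langle R,Df\rangle.
$$

Since $X^T\psi=0$, taking $\varphi=\psi$ gives

$$
m\,\mathbb E\langle R,Df\rangle\simeq a\,\mathbb E[F\cdot f].\tag{A.10}
$$

Eliminating $R$, we obtain for every regular $\varphi$

$$
\mathbb E[n^{-1/2}X^T\varphi\cdot f]\simeq(a_\varphi-am_\varphi/m)\,\mathbb E[F\cdot f].\tag{A.11}
$$

**Step 3: the choice $B=H$, $\varphi=\psi$.** The left side of (A.8) vanishes. We evaluate the three terms on its right side.

Let $J=X^T\operatorname{diag}(\kappa)W/n$ be the off-diagonal block of $\bar H$. With $\kappa_k$ replaced by $\ell_k''(0)$, it is an average of independent centered terms and is $O(\delta)$. That replacement costs at most $C\|t\|/\sqrt n$. Hence $J=O(\delta)$. The identity $\bar H\bar R=I$ then gives $HR-I=O(\delta)$, and (A.9) yields the key cancellation:

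$$
HM_\psi\bar R\Pi^T-mI\quad\text{is small}.\tag{A.12}
$$

Next, $Hd_\psi-aHF$ is small. Since $d\le K$, (A.4) gives $\sqrt n(\alpha-\mathbb E\alpha)=O(1)$. Thus

$$
\begin{aligned}
HF&=n^{-1/2}X^T\{\kappa\circ(t-W\mathbb E\alpha)\}-\sqrt n\,J(\alpha-\mathbb E\alpha)\\
&=n^{-1/2}X^T\{\kappa\circ(t-W\mathbb E\alpha)\}+O(\delta).
\end{aligned}\tag{A.13}
$$

To evaluate $u$, note from (A.5) that

$$
\sum_k\psi_kA_k\nabla_kt_j=\psi_jA_j\theta-M_\psi\bar R\bar x_j.
$$

Differentiating $H=n^{-1}\sum_j\kappa_jx_jx_j^T$ therefore gives

$$
u=n^{-1/2}X^TU+n^{-3/2}\sum_k\kappa_k\psi_kA_k^Tx_k,
$$

where

$$
nU_j=\kappa_j\psi_j\operatorname{tr}A_j+\kappa_j'x_j^T(\psi_jA_j\theta-M_\psi\bar R\bar x_j).
$$

The second term of $u$ is $O(\delta)$. In $U$, replacing $M_\psi$ by $m\Pi$ produces a small error, because the diagonal of $X(M_\psi-m\Pi)\bar R\bar X^T/n$ has norm at most $C\|M_\psi-m\Pi\|$. We also have $\operatorname{tr}A_j=p+O(\sqrt p)$ and $x_j^TA_j\theta=O(\sqrt p)$, while Lemma A.2 evaluates $x_j\cdot v_j$.

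A vector with entries $O(b_j\sqrt p/n)$ is $O(\delta)$, and $\|X\|_{op}\le C\sqrt n$. It follows that

$$
u-n^{-1/2}X^T(\delta^2\kappa\circ\psi-m\gamma\,\kappa'\circ s)\quad\text{is small}.\tag{A.14}
$$

**Step 4: combining the identities.** Substituting (A.12)–(A.14) into (A.8) gives

$$
m\,\mathbb E\operatorname{div}f\simeq\mathbb E[n^{-1/2}X^T\varphi^*\cdot f],
\qquad
\varphi_k^*=a\kappa_k(t_k-w_k^T\mathbb E\alpha)+\delta^2\kappa_k\psi_k-m\gamma\kappa_k's_k.
$$

By (A2), $\varphi^*$ is regular. Applying (A.11) and dividing by $m$ proves the lemma. ∎

### A.5 Proofs of the main results

**Proof of Theorem 4.1.** Existence and uniqueness were shown in Section A.2.

*The mean.* Take $f(x)=x$ in Lemma A.4:

$$
\big|p-\lambda\mathbb E\|F\|^2\big|\le C\delta\sqrt p\,(1+\|\mathbb EF\|).\tag{A.15}
$$

Since $\mathbb E\|F\|^2\le Cp$, the right side is at most $C\delta p$. For small $c_0$ this forces $\lambda\ge c$. Constant fields then give $\|\mathbb EF\|\le C\delta(1+\|\mathbb EF\|)$, and hence $\|\mathbb EF\|\le C\delta$. Every small quantity therefore has $L^2$ norm at most $C\delta$.

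*The scale.* Taking $f(x)=x$ in (A.10) gives

$$
m\,\mathbb E\operatorname{tr}R=a\,\mathbb E\|F\|^2+O(\delta\sqrt p).
$$

We also have the exact identity $p=\operatorname{tr}(\Pi\bar R\bar H\Pi^T)=n^{-1}\sum_kx_k\cdot\kappa_kv_k$. Lemmas A.1–A.3 turn it into

$$
p=\frac1n\sum_k\mathbb E\big[\kappa_k\langle A_k,D_kv_k\rangle+\kappa_k'v_k^TA_k\nabla_kt_k\big]
=a\,\mathbb E\operatorname{tr}R+O(\delta\sqrt p).
$$

Since $\delta\sqrt p=p/\sqrt n$, these two equations and (A.15) imply $\lambda^{-1}=m/a^2+O(n^{-1/2})$.

Write (3.1) as $\hat\tau_n^2=\hat m/\hat a^2$. We have $\mathbb E\hat m=m$, and Lemma A.2 gives $\mathbb E\hat a=a+O(\sqrt p/n)$. By (A.4), both statistics have gradients of norm at most $C/\sqrt n$. The Poincaré inequality with $q=2$ shows that $|\tau_n-\sqrt m/a|\le C/\sqrt n$, so $c\le\tau_n\le C$. With $q=\log n$, it gives the tail bound in part 3.

We may therefore replace $\lambda$ by $\tau_n^{-2}$ in Lemma A.4. For $V=F/\tau_n$ and bounded $f$, this gives

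$$
\big|\mathbb E[V\cdot f(V)-\operatorname{div}f(V)]\big|
\le C\delta\big(\sup\|f\|+\sup\|Df\|\big).\tag{A.16}
$$

*Part 1.* Take $f=\nabla\Phi_h$ with $h$ 1-Lipschitz. By (A.1), $|\mathbb Eh(V)-\mathbb Eh(G)|\le C\delta$. Kantorovich duality supplies the coupling. Removing the cutoff costs at most $Cne^{-cn}$.

*Part 2.* For a Borel set $A$, take $h(x)=P(\tau_nx+\sigma G'\in A)$. The integrand defining $\Phi_h$ smooths an indicator at variance $v_u=1-u^2+\sigma^2/\tau_n^2$. Such a smoothing has gradient at most $v_u^{-1/2}$. Its Hessian has Frobenius norm at most $\sqrt2/v_u$, because $\operatorname{Var}(G^TBG)\le2\|B\|^2$. Hence

$$
\|\nabla\Phi_h\|\le\int_0^1\frac{du}{\sqrt{v_u}}\le\frac\pi2,\qquad
\|\nabla^2\Phi_h\|\le\int_0^1\frac{\sqrt2\,u}{v_u}\,du\le C\log(1/\sigma).
$$

Now apply (A.16).

*Part 3.* Take $\sigma=n^{-3}$, so that $P(\sigma\|G'\|>1/n)\le n^{-3}$. Apply part 2 to the outer and inner $1/n$-parallel sets of a convex set. Ball's inequality then gives $d_c(V,G)\le C\delta\log n$.

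To replace $\tau_n$ by $\hat\tau_n$, we use the following bound. It holds for any random vector $V$, any positive random variable $S$, and any $\eta>0$:

$$
d_c(SV,G)\le d_c(V,G)+P(|\log S|>\eta)+C\eta\sqrt p.\tag{A.17}
$$

Indeed, for closed convex $A$, the sets $A_-=\bigcap_{|u|\le\eta}e^uA$ and $A_+=\bigcup_{|u|\le\eta}e^uA$ are closed and convex. When $|\log S|\le\eta$, the event $\{SV\in A\}$ lies between $\{V\in A_-\}$ and $\{V\in A_+\}$. On each ray from the origin, $A_+\setminus A_-$ is covered by two intervals of logarithmic length $2\eta$. The variable $\log\|G\|$ is independent of the direction of $G$ and has density at most $C\sqrt p$. This proves (A.17).

Apply it with $S=\tau_n/\hat\tau_n$ and $\eta=C\sqrt{\log n/n}$. ∎

**Proof of Corollary 4.2.** Regression equivariance gives $F(\epsilon+\sigma XG'/\sqrt n)=F(\epsilon)+\sigma G'$. Conditionally on $X$, $\epsilon'$ and $G'$, this shift changes the law of $\epsilon$ by at most $K\sigma n^{-1/2}\sum_i|x_i^TG'|$ in total variation. Hence

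$$
d_{TV}(F,F+\sigma G')\le K\sigma\sqrt{np}.
$$

Take $\sigma=n^{-3}$ and apply part 2 of Theorem 4.1 conditionally on each $\epsilon$ satisfying (A3). For these errors, $d_{TV}(\tau_nG+\sigma G',\tau_nG)\le C\sigma^2\sqrt p$. Averaging over $\epsilon$ finishes the proof. ∎

**Proof of Theorem 4.3.** Put $\nu=n-p-d$ and $U=\sqrt\nu\,(\tilde X^T\tilde X)^{-1}\tilde X^T\zeta_r$. Then $\sqrt n(\hat\beta_r-\hat\beta)=\hat\tau_nU$.

Consider least squares with response $\zeta_r$. By Chebyshev's inequality, the residuals of $\zeta_r$ on $W$ satisfy (A3), with a larger constant, with probability at least $1-C/n$. For this fit the scale (3.1) has square $n\,\mathrm{RSS}/\nu^2$, where $\mathrm{RSS}\sim\chi^2_\nu$ whenever $\bar X$ has full rank. So $U$ is the studentized least squares estimate multiplied by $\sqrt{\mathrm{RSS}/\nu}$. Theorem 4.1 and (A.17) give

$$
d_c(U,G)\le C\delta\log n.
$$

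Conditionally on $X$, the vector $U$ is $N(0,\nu(\tilde X^T\tilde X)^{-1})$. Let $\pi(X)=P^*(\tau_nU\in\sqrt nA)$. On $\mathcal G$ the eigenvalues of $\tilde X^T\tilde X/n$ lie in $[c,C]$. For two designs in $\mathcal G$, Pinsker's inequality gives

$$
|\pi(X_1)-\pi(X_2)|\le\frac Cn\|\tilde X_1^T\tilde X_1-\tilde X_2^T\tilde X_2\|\le\frac C{\sqrt n}\|X_1-X_2\|.
$$

Applying the Poincaré inequality to a bounded Lipschitz extension shows that $\mathbb E|\pi-\mathbb E\pi|\le C/\sqrt n$.

Both $\mathbb E\pi$ and $P(\hat\beta-\beta_0\in A)$ are within $C\delta\log n$ of $P(\tau_nG\in\sqrt nA)$. Finally, replacing $\tau_n$ by $\hat\tau_n$ changes a conditional Gaussian probability by at most $\min\{1,C\sqrt p\,|\hat\tau_n/\tau_n-1|\}$. By part 3 of Theorem 4.1, this has expectation at most $C\delta\sqrt{\log n}$. ∎

**Proof of Corollary 4.4.** The plug-in map is affine, so $\{\beta:D(\beta_{\mathcal M},\mathbb G)\ge u\}$ is closed and convex. Theorem 4.1 gives part 1.

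For part 2, put $\eta=(\delta\log n)^{1/2}$. The variable $N(\tilde\beta-\beta_0)$ has a continuous distribution. Let $q_\pm$ be its quantiles at levels $1-a_0\pm\eta$, interpreted as $\pm\infty$ outside $(0,1)$. Theorem 4.3 and Markov's inequality give $q_-\le\hat q\le q_+$ with probability at least $1-C\eta$. Apply Theorem 4.1 to the sets $\{N\le q_\pm\}$. ∎

**Proof of Proposition 5.1.** *Part 1.* Let $P_X$ project onto the column space of $X$. Rotational invariance and the inverse Wishart identity give

$$
\|F\|^2\overset d=n^2B/\chi^2_{n-p+1},
$$

where $B=\|P_X\epsilon\|^2/n\sim\mathrm{Beta}(p/2,(n-p)/2)$ is independent of the denominator. By the delta method, if $p/n\to r\in[0,1)$,

$$
\sqrt{p/2}\,\Big\{\log\|F\|^2-\log\frac p{1-p/n}\Big\}\Rightarrow N\Big(0,\,1+\frac{r^2}{1-r}\Big).
$$

In contrast, $\sqrt{p/2}\,\{\log\|\tau G\|^2-\log(\tau^2p)\}\Rightarrow N(0,1)$. For $r>0$, no choice of $\tau$ reconciles the variances. For $r=0$ and $\tau=1$, the laws agree asymptotically exactly when $\sqrt p\log(1-p/n)\to0$, that is, when $p=o(n^{2/3})$.

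*Part 2.* Let $X_j$ be column $j$, and let $P_j$ project onto the orthogonal complement of the other columns. Put

$$
L=X_j^TP_j\mathbf 1,\qquad Q=X_j^TP_jX_j,\qquad \nu=\operatorname{tr}P_j\ge n-p.
$$

On $\mathcal G$ we have $F_j=\sqrt n\,L/Q$ and $Q\ge cn$. Since $L$ and $Q-\nu$ are $O(\sqrt n)$,

$$
F_j=\sqrt n\,\{L/\nu-L(Q-\nu)/\nu^2\}+O(1/n).
$$

Conditionally on $P_j$, the variable $L$ is centered, and $L(Q-\nu)$ has mean $\mu_3\sum_i(P_j\mathbf 1)_i(P_j)_{ii}$. Because $\sum_i\{1-(P_j)_{ii}\}^2\le p$,

$$
\sum_i(P_j\mathbf 1)_i(P_j)_{ii}\ge\|P_j\mathbf 1\|^2-\sqrt{np}\ge n-\|t\|^2-\sqrt{np}.
$$

The right side has mean at least $n/2$ when $p/n$ is small. Thus $|\mathbb EF_j|\ge c|\mu_3|/\sqrt n$ for every $j$ and all large $n$, so $\|\mathbb EF\|\ge c|\mu_3|\delta$.

Let $h(x)$ be the component of $x$ along $\mathbb EF$, clipped to $[-n/2,n/2]$. Then $|h(x)-h(y)|\le\min\{\|x-y\|,n\}$, and symmetry gives $\mathbb Eh(S)=0$. On $\mathcal G$ the clipping has no effect on $F$, by (A.3). Removing the cutoff costs at most $Cne^{-cn}$, and the lower bound follows. ∎

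## References

Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* 10.

Bellec, P. C. (2025). Observable adjustments in single-index models for regularized M-estimators with bounded $p/n$. *Ann. Statist.* 53.

Bellec, P. C., Shen, Y. and Zhang, C.-H. (2022). Asymptotic normality of robust M-estimators with convex penalty. *Electron. J. Stat.* 16.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.

Chatterjee, Snigdhansu and Bose, A. (2005). Generalized bootstrap for estimating equations. *Ann. Statist.* 33.

Chatterjee, Sourav (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.

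Chatterjee, Sourav and Meckes, E. (2008). Multivariate normal approximation using exchangeable pairs. *ALEA* 4.

Courtade, T. A., Fathi, M. and Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.* 55.

Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* 166.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* 110.

El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* 19.

Fang, X. and Koike, Y. (2020). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. arXiv:2009.00339.

Han, Q. and Shen, Y. (2023). Universality of regularized regression estimators in high dimensions. *Ann. Statist.* 51.

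Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.* 1.

Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields* 172.

Ling, Z. (2026). The multivariate Berry–Esseen theorem with an absolute constant. arXiv:2611.02195.

Majumdar, S. and Chatterjee, S. (2017). Fast and general best subset selection using data depth and resampling. arXiv:1706.02429.

Majumdar, S. and Chatterjee, S. (2022). Feature selection using e-values. *Proc. ICML*; arXiv:2206.05391.

Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.* 17.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

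Portnoy, S. (1985). Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. *Ann. Statist.* 13.

Zhilova, M. (2026). Sharp and explicit Berry–Esseen inequalities over convex sets. arXiv:2611.13106.
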